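# The Largest Gain of Voronoi Expurgation in Upper Bounds on the ML Decoding Error Probability of Binary Linear Block Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Upper bounds on the maximum-likelihood (ML) block error probability of a binary linear code can be tightened by counting only the Voronoi neighbors of the transmitted codeword. We determine how much this expurgation can gain for an individual code of length $N$. For the optimized tangential-sphere bound (TSB) on the AWGN channel, the largest gain over all codes and signal-to-noise ratios is a factor $(c+o(1))N^{1/4}/(\ln N)^{5/4}$, where $c=5\cdot20^{1/4}\sqrt{\pi/e}\approx11.37$. The factor tends to 1 whenever the expurgated bound is $o((N\ln N)^{-1/4})$, and this scale is sharp. On any memoryless binary-input output-symmetric channel, with bounds truncated at 1, the factor is at most $1/\ln2$ for the DS2 bound with a product tilting measure, and at most $2N/\ln(2N+1)$ for the bound with the best permutation-invariant region. Hence none of these error exponents improves. We also show that expurgation is valid for the bit error probability, where the largest gain for the TSB is $(2\sqrt\pi+o(1))N/\sqrt{\ln N}$.

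## 1 Introduction

The ML decoding error probability of a long code can rarely be computed, and it is usually bounded in terms of the distance spectrum. Many of the bounds that remain useful above the cutoff rate start from

$$P_{\rm e}\le \Pr(\mathbf y\notin\mathcal R)+\sum_{\mathbf c\ne\mathbf 0}\Pr\big(p(\mathbf y|\mathbf c)\ge p(\mathbf y|\mathbf 0),\ \mathbf y\in\mathcal R\big),\tag{1}$$

where the all-zero codeword is sent, $\mathbf y$ is received, and $\mathcal R$ is a region to be chosen. A circular cone gives Poltyrev's TSB [6]. A second family, which includes the second Duman–Salehi (DS2) bound, uses a tilting measure in place of a region. Both families are surveyed in [7].

Only the Voronoi neighbors of $\mathbf 0$ are needed in (1). They were characterized and studied by Agrell [2, 3], and their weight distributions are known for several families of codes [4, 5]. Twitto, Sason and Shamai [1, Section 4] proposed inserting this expurgated spectrum into the improved bounds. They gained 0.1 dB for a concatenated scheme with an inner code of length 8, whereas discarding heavy codewords gained nothing for long turbo-Hamming codes. They also stated that expurgation cannot be applied to the bit error probability.

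These observations leave open how large the gain can be. Expurgation may remove all but an exponentially small fraction of a code, so one might hope for a better error exponent. We know of no earlier general limit on the gain. The closest result is that of Twitto and Sason [8], who showed that two other refinements of the TSB, based on second-order Bonferroni inequalities, leave its exponent unchanged.

The following table gives the largest ratio of a bound to its expurgated version, over all binary linear codes of length $N$ and all channels of the indicated type. Bounds are truncated at 1, and MBIOS stands for memoryless binary-input output-symmetric.

| Bound | Channel | Largest ratio |
|---|---|---|
| TSB, block error | AWGN | $\sim G_N\triangleq\frac14\sqrt{\pi/e}\;N^{1/4}(20/\ln N)^{5/4}$ |
| TSB, bit error | AWGN | $\sim G'_N\triangleq2\sqrt\pi\,N/\sqrt{\ln N}$ |
| DS2 with product tilting, block error | MBIOS | $\le1/\ln2$ |
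| (1) with the best permutation-invariant $\mathcal R$ | MBIOS | $\le2N/\ln(2N+1)$ |

Section 2 fixes the notation. Section 3 limits the gain for the block error probability, and Section 4 treats the bit error probability. Section 5 constructs codes that attain the limits for the TSB, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Voronoi Neighbors

Let $\mathcal C$ be an $(N,K)$ binary linear code with $N\ge4$ and $K\ge1$. We write $|\mathbf c|$ for the Hamming weight of a codeword, and $w(\mathbf c)$ for its information weight under a fixed linear encoder. The set $\mathcal N$ of Voronoi neighbors of $\mathbf 0$ consists of the nonzero codewords whose support contains the support of no other nonzero codeword [2].

Let $A_l$ and $M_l$ count the words of weight $l\ge1$ in $\mathcal C$ and $\mathcal N$. Let $A'_l$ and $M'_l$ be the corresponding sums of $w(\mathbf c)/K$. The subscript "ex" on a bound means that $\mathcal N$ replaces $\mathcal C\setminus\{\mathbf0\}$.

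By induction on the weight, every nonzero codeword is a sum $\mathbf c_1+\dots+\mathbf c_m$ of neighbors with disjoint supports. We choose one such decomposition and call the summands the *pieces* of $\mathbf c$. The set of pieces determines $\mathbf c$. Therefore, for $f,g\ge0$ on $\mathcal N$,

$$\sum_{\mathbf c\neq\mathbf 0}\prod_j f(\mathbf c_j)\le e^{\sum_{\mathcal N}f}-1,\qquad \sum_{\mathbf c\ne\mathbf 0}\sum_j g(\mathbf c_j)\prod_{i\ne j}f(\mathbf c_i)\le\Big(\sum_{\mathcal N}g\Big)e^{\sum_{\mathcal N}f}.\tag{2}$$

### 2.2 The DS2 Bound

Write $p_i=p(y|i)$, and let $Z=\sum_y\sqrt{p_0p_1}$. Take a single-letter tilting function $g(y)>0$ and parameters $\lambda\ge0$, $0<\rho\le1$ for which the sums below are finite. The DS2 bound [1, Eq. (13)] is

$$D=\Gamma\Big(\sum_lA_lx^l\Big)^\rho,\tag{3}$$

where

$$\Gamma=\Big(\sum_y gp_0\Big)^{N(1-\rho)}\Big(\sum_y g^{1-1/\rho}p_0\Big)^{N\rho},\qquad x=\frac{\sum_y g^{1-1/\rho}p_0^{1-\lambda}p_1^\lambda}{\sum_y g^{1-1/\rho}p_0}.$$

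Hölder's inequality gives $\Gamma\ge1$.

### 2.3 The Tangential-Sphere Bound

Consider BPSK on the AWGN channel with $\gamma=E_{\rm s}/N_0$. Normalize the noise variance to 1, so that the signals have norm $a=\sqrt{2\gamma N}$. Let $y_0$ be the component of $\mathbf y$ along the transmitted signal, let $\mathbf y_\perp$ be the orthogonal part, and put $S=y_0/\|\mathbf y_\perp\|$.

For a codeword of weight $\omega N$, the pairwise error event is

$$E_\omega=\{\sqrt{1-\omega}\,y_1\ge\sqrt\omega\,y_0\},$$

where $y_1$ is the component of $\mathbf y_\perp$ along a suitable unit vector. Put $p_s(\omega)=\Pr(E_\omega,\ S>s)$. The optimized TSB, in the form with a one-sided cone [8, Eq. (19)], is

$$T=\min_{s\ge0}\Big\{\Pr(S\le s)+\sum_lA_l\,p_s(l/N)\Big\}.\tag{4}$$

For $s>0$, let $P_l(s)=\Pr(E_{l/N}\mid S=s)$ and $F_A(s)=\sum_lA_lP_l(s)$. For $s\le0$, put $F_A(s)=\infty$. Since $F_A$ is nonincreasing, an optimal cone is, up to its boundary, the set where $F_A(S)\le1$. Hence

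$$T=\mathbb E\min\{1,F_A(S)\}.\tag{5}$$

Replacing $A$ by $M$, $A'$ and $M'$ defines $T_{\rm ex}$ and the bit error versions $T'$ and $T'_{\rm ex}$.

We put $n=N-2$, and we also use the rotated coordinates

$$u=\sqrt{1-\omega}\,y_0+\sqrt\omega\,y_1,\qquad d=\sqrt{1-\omega}\,y_1-\sqrt\omega\,y_0 .\tag{6}$$

These are independent unit-variance Gaussians with means $a\sqrt{1-\omega}$ and $-a\sqrt\omega$, and $E_\omega=\{d\ge0\}$. The remaining $n$ coordinates form an independent standard Gaussian vector $\mathbf z$.

## 3 Limits on the Gain for the Block Error Probability

### 3.1 The Tangential-Sphere Bound

We first compare a codeword with its pieces, conditionally on $S=s>0$. Define

$$t_l=t_l(s)=-\frac n2\ln\Big(1-\frac{s^2l}{N-l}\Big).$$

If $s^2l\ge N-l$, put $t_l=\infty$. Such weights have $P_l(s)=0$ and can be omitted from all sums.

**Lemma 1.** Let $\nu=\sqrt{4\pi n/(n-1)}$. Then $P_l(s)=\kappa(t_l)e^{-t_l}$, where $\kappa$ is decreasing and $\kappa(t)\ge1/(\nu\sqrt{t+1})$. Moreover, for $k+l\le N$,
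$$t_{k+l}\ge t_k+t_l+2t_kt_l/n .$$

*Proof.* The variable $\xi=y_1/\|\mathbf y_\perp\|$ is independent of $S$. Its density is $c_n(1-\xi^2)^{n/2-1}$, where, by log-convexity of the Gamma function,
$$c_n=\frac{\Gamma((n+1)/2)}{\sqrt\pi\,\Gamma(n/2)}\ge\sqrt{\frac{n-1}{2\pi}}.$$
We have $P_l(s)=\Pr\big(\xi\ge s\sqrt{l/(N-l)}\big)$. The substitution $t_l+v=-\frac n2\ln(1-\xi^2)$ gives the stated form with
$$\kappa(t)=\frac{c_n}n\int_0^\infty e^{-v}\big(1-e^{-2(t+v)/n}\big)^{-1/2}dv .$$
This function is decreasing. The inequality $1-e^{-x}\le x$ and Jensen's inequality give $\kappa(t)\ge c_n/\sqrt{2n(t+1)}$, as required.

For the last claim we may assume $t_{k+l}<\infty$. Put $q_l=2t_l/n$. Since $l/(N-l)$ is superadditive,
$$e^{-q_{k+l}}\le e^{-q_k}+e^{-q_l}-1=e^{-q_k-q_l}\big[1-(e^{q_k}-1)(e^{q_l}-1)\big]\le e^{-q_k-q_l-q_kq_l}.\qquad\square$$

Consider any decomposition of $\mathbf c$ into pieces, with $\mathbf c_1$ the heaviest. Put $\sigma=\sum_{j\ge2}t_{|\mathbf c_j|}$. Then $2\sum_{i<j}t_{|\mathbf c_i|}t_{|\mathbf c_j|}\ge\sigma^2$, so repeated use of Lemma 1 gives

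$$P_{|\mathbf c|}(s)\le P_{|\mathbf c_1|}(s)\,e^{-\sigma-\sigma^2/n}.\tag{7}$$

For $b>0$, the maximum of $\sqrt x\,e^{-2bx}$ is $(4eb)^{-1/2}$. Lemma 1 therefore also gives

$$e^{-(1+2b)t_l}\le\beta(b)P_l(s),\qquad\beta(b)\triangleq\frac{\nu e^{2b}}{\sqrt{4eb}}.\tag{8}$$

Combining (2), (7) and (8) with $\sigma^2/n\ge2b\sigma-b^2n$ yields

$$F_A(s)\le F_M(s)\exp\big(b^2n+\beta(b)F_M(s)\big).\tag{9}$$

**Theorem 1 (Largest Gain for the TSB).** For every $\varepsilon>0$ there is $N_\varepsilon$ such that
$$T\le(1+\varepsilon)\,G_N\,T_{\rm ex}$$
for every binary linear code of length $N\ge N_\varepsilon$ and every $\gamma>0$.

*Proof.* Put $G=(1+\varepsilon)G_N$, $\mu=(\ln N)/20$ and $b=\sqrt{\mu/N}$. Then $\beta(b)=(4+o(1))\mu G_N$ and $\ln G=(5-o(1))\mu$.

If $F_M(s)\le1/G$, the exponent in (9) is at most $\mu+(4+o(1))\mu/(1+\varepsilon)$. This is below $\ln G$ for large $N$, so
$$\min\{1,F_A(s)\}\le G\min\{1,F_M(s)\}.$$
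If $F_M(s)>1/G$, the same inequality is trivial. Now apply (5). $\square$

**Corollary 1.** If a sequence of binary linear codes with $N\to\infty$ has $T_{\rm ex}\to0$ at a fixed $\gamma$, then $T\to0$ at every fixed $\gamma'>\gamma$.

*Proof.* Choose $\sqrt{2\gamma}<s<s'<\sqrt{2\gamma'}$. At the ratio $\gamma$ we have $S\to\sqrt{2\gamma}$ in probability, so (5) forces $F_M(s)\to0$. Define $b$ by $1+2b=(s'/s)^2$. Convexity in $s^2$ gives $t_l(s')\ge(1+2b)t_l(s)$. By (2), (7) and (8),
$$F_A(s')\le F_M(s)e^{\beta(b)F_M(s)}\to0 .$$
At the ratio $\gamma'$ we have $\Pr(S\ge s')\to1$, so $T\to0$. $\square$

When the bound is small, the gain is far below $G_N$. To show this, we need an inequality that holds after averaging over the cone.

**Lemma 2.** For each $s\ge0$, the function $\omega\mapsto\sqrt\omega\,p_s(\omega)$ is log-concave on $(0,1)$.

*Proof.* Write the cone as $\{y_0>\|\mathbf y\|\cos\theta\}$, with $\cos\theta\ge0$. In the coordinates (6), $y_0=\sqrt{1-\omega}\,u-\sqrt\omega\,d$. On $\{d>0\}$, substitute
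$$\sqrt\omega\,d=e^\eta,\qquad\|\mathbf z\|=e^\zeta,\qquad u=a\sqrt{1-\omega}+v .$$
Up to a factor independent of $\omega$, the quantity $\sqrt\omega\,p_s(\omega)$ is then the integral over $(\eta,\zeta,v)$ of
$$\exp\Big(-\frac{a^2\omega}2+\eta-ae^\eta-\frac{e^{2\eta}}{2\omega}+n\zeta-\frac{e^{2\zeta}}2-\frac{v^2}2\Big),$$
restricted to the set where
$$u>0,\qquad\frac{e^\eta}u+\cos\theta\,\Big(1+\frac{e^{2\eta}}{\omega u^2}+\frac{e^{2\zeta}}{u^2}\Big)^{1/2}<\sqrt{1-\omega}.$$

The integrand is jointly log-concave in $(\omega,\eta,\zeta,v)$, because $e^{2\eta}/\omega=e^{2\eta-\ln\omega}$ is convex. The function $u$ is concave, so $\{u>0\}$ is convex and $1/u$ is log-convex on it. Sums, products and square roots preserve log-convexity. The left side of the last constraint is thus convex, while its right side is concave, so the set is jointly convex.

Prékopa's theorem [10] states that a marginal of a log-concave function is log-concave. This proves the lemma. $\square$

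**Theorem 2 (The Gain Is of Second Order).** There is an absolute constant $C$ such that, for every binary linear code and every $\gamma>0$,
$$T\le\tau\exp\Big(C\tau\,[L(N+L)]^{1/4}\Big),\qquad\text{where }\tau=T_{\rm ex},\quad L=\ln\frac N\tau .$$

*Proof.* Note that $L>1$. Since $T\le1$, we may assume $\tau\le1/10$. Let $s$ be the optimal cone parameter for $T_{\rm ex}$, so that $F_M(S)\le1$ on $\{S>s\}$. Write $p=p_s$.

*Step 1: adding one piece.* Put $\omega_0=a^{-2}$. A nonzero codeword of relative weight $\omega$ satisfies $Q(a\sqrt\omega)\le P_{\rm e}\le\tau<Q(1)$, so $\omega>\omega_0$. Also $p(\omega_0)\ge Q(1)-\tau>1/20$.

Let $\omega',\omega''$ be the relative weights of two nonzero codewords with disjoint supports. If $\omega'+\omega''<1$, Lemma 2 shows that $\phi(\omega)=\sqrt\omega\,p(\omega)$ satisfies
$$\phi(\omega'+\omega'')\,\phi(\omega_0)\le\phi(\omega')\,\phi(\omega_0+\omega'').$$
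Since $p$ is nonincreasing and $(\omega_0+\omega'')/\omega_0\le4\gamma N\omega''$, we obtain
$$p(\omega'+\omega'')\le40\sqrt{\gamma N\omega''}\;p(\omega')\,p(\omega'').\tag{10}$$
This also holds when $\omega'+\omega''=1$, since $p(1)=0$.

*Step 2: short pieces.* Put $W=C_1\sqrt{L(N+L)}$, where $C_1\ge32$ is fixed below. Call a neighbor *long* if $\gamma|\mathbf c|>W$, and *short* otherwise. Let $\mathcal D$ be the set of sums of two or more long neighbors with disjoint supports, and put $\Delta=\sum_{\mathbf c\in\mathcal D}p(|\mathbf c|/N)$.

Every nonzero codeword is obtained from an element of $\mathcal N\cup\mathcal D$ by adding a set of short neighbors, with all supports disjoint. Use the parameter $s$ in (4), and apply (10) once for each added neighbor. This gives
$$T\le(\tau+\Delta)\exp\big(40\sqrt W\,\tau\big).$$
It remains to prove $\Delta=O(\tau^2)$, with an absolute constant.

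*Step 3: long pieces.* If $L\ge N/4$, then $W\ge N+L$, and $\Delta\le2^Ne^{-2W}\le e^{-2L}\le\tau^2$. So suppose that $L<N/4$ and $\mathcal D\ne\emptyset$. In particular, $\gamma N\ge W$. We split
$$\Delta=\mathbb E\Big[\sum_{\mathbf c\in\mathcal D}P_{|\mathbf c|}(S);\ S>s\Big]$$
according to whether $S^2\ge\gamma/8$.

If $S^2\ge\gamma/8$, a long neighbor of weight $l$ has $t_l\ge nS^2l/(2N)\ge\gamma l/32\ge\sqrt{NL}$. By Lemma 1,
$$e^{-t_l-t_l^2/N}\le\sqrt{16\pi t_l}\,e^{-t_l^2/N}P_l(S)\le8(NL)^{1/4}e^{-L}P_l(S)\le8\tau P_l(S).$$
In (7) we have $\sigma^2/n\ge\sum_{j\ge2}t_{|\mathbf c_j|}^2/N$. The sum over $\mathcal D$ is therefore at most $F_M(S)(e^{8\tau}-1)\le16\tau F_M(S)$. This part contributes at most $16\tau^2$.

If $S^2<\gamma/8$, then $y_0<a/2$ or $\|\mathbf y_\perp\|^2>4N$. By Chernoff bounds, this has probability at most $e^{-\gamma N/4}+e^{-0.8N}$. Inside the cone, (9) with $b=N^{-1/2}$ gives $F_A(S)\le e^{C_2N^{1/4}}$, with $C_2$ absolute. Take $C_1\ge4(C_2+2)$. Then
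$$\gamma N/4\ge C_2N^{1/4}+2L,\qquad0.8N\ge0.3N+2L .$$
This part contributes $O(e^{-2L})=O(\tau^2)$. $\square$

*Discussion:* By Theorem 2, $T/T_{\rm ex}$ is bounded when $T_{\rm ex}=O((N\ln N)^{-1/4})$, and it tends to 1 when $T_{\rm ex}=o((N\ln N)^{-1/4})$. Thus, if the TSB decays exponentially, expurgation does not change even its leading constant. The statement is asymptotic and leaves room for gains at short lengths, such as the one in [1, Section 5.1].

### 3.2 General Channels and Regions

Consider any MBIOS channel. Let $V$ be the infimum of the right side of (1) over all regions that are invariant under coordinate permutations. The following lemma replaces Lemma 1. Its proof uses cyclic averaging in the manner of Katona [12].

**Lemma 3.** Given $N$ real numbers, let $\pi_l$ be the fraction of $l$-element index sets with nonnegative sum. If $k,l\ge1$ and $k+l\le N$, then $\pi_{k+l}\le2N\pi_k\pi_l$.

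*Proof.* Assume $k\ge l$, and place $k+l$ distinct uniformly random indices around a cycle. Let $I_j$ be the event that positions $j+1,\dots,j+k$ have nonnegative sum. Let $J_j$ be the same event for the other $l$ positions.

Suppose that the total sum is nonnegative. For each $j$, at least one of $I_j,J_j$ occurs. By averaging, some $I_j$ occurs and some $J_j$ occurs. It follows that some $I_j\cap J_{j+1}$ occurs. This is clear if every $I_j$ occurs; otherwise, choose $j$ such that $I_j$ occurs and $I_{j+1}$ does not.

The arcs defining $I_j$ and $J_{j+1}$ share only position $j+1$. Condition on the index $i$ in that position. For a uniformly random permutation of fixed real numbers, nondecreasing functions of disjoint sets of positions have nonpositive covariance [11, Theorem 2.11]. The conditional probability of $I_j\cap J_{j+1}$ is therefore at most $\pi_k(i)\pi_l(i)$, where $\pi_k(i)$ is the fraction with nonnegative sum among the $k$-sets containing $i$.

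Now $\pi_k(i)\le(N/k)\pi_k$, and $\pi_l(i)$ averages to $\pi_l$. Summing over $j$ gives $\pi_{k+l}\le(k+l)(N/k)\pi_k\pi_l\le2N\pi_k\pi_l$. $\square$

**Theorem 3 (Permutation-Invariant Regions).** For every binary linear code and every MBIOS channel,
$$V\le\frac{2N}{\ln(2N+1)}\,V_{\rm ex}.$$

*Proof.* Apply Lemma 3 to the numbers $\ln[p(y_i|1)/p(y_i|0)]$, replacing any value $-\infty$ by a sufficiently negative number. Put $\Phi_A=\sum_lA_l\pi_l$ and $\Phi_M=\sum_lM_l\pi_l$.

The coordinates of $\mathbf y$ are exchangeable, so for an invariant region the right side of (1) equals $\Pr(\mathbf y\notin\mathcal R)+\mathbb E[\Phi_A;\ \mathbf y\in\mathcal R]$. Hence $V=\mathbb E\min\{1,\Phi_A\}$, and likewise $V_{\rm ex}=\mathbb E\min\{1,\Phi_M\}$.

The sequence $2N\pi_l$ is submultiplicative, so (2) gives $\Phi_A\le(e^{2N\Phi_M}-1)/(2N)$. The right side is convex in $\Phi_M$, vanishes at 0, and equals 1 at $\Phi_M=\ln(2N+1)/(2N)$. The claimed inequality therefore holds between the two integrands. $\square$

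### 3.3 The DS2 Bound and Its Combination with the Union Bound

In [1], the weights are split into a set $\mathcal U$ and its complement, and the two parts are bounded separately. With the union-Bhattacharyya bound on the complement, the best split gives

$$D^*=\min_{\mathcal U}\Big\{\sum_{l\notin\mathcal U}A_lZ^l+\Gamma\Big(\sum_{l\in\mathcal U}A_lx^l\Big)^\rho\Big\}.$$

Here $g$ and $\lambda$ are the Shulman–Feder choices [1, Eq. (14)], so the second term is the *simplified DS2 bound* of [1].

**Theorem 4 (A Constant Factor for the DS2 Bound).** Consider any binary linear code, any MBIOS channel and any parameters in (3). If $D_{\rm ex}\le1$, then $D\le e^{D_{\rm ex}}-1$. Consequently, in all cases,
$$\min\{1,D\}\le\frac{\min\{1,D_{\rm ex}\}}{\ln2}.$$
Both statements also hold for $D^*$ and $D^*_{\rm ex}$.

*Proof.* Put $X=\sum_lM_lx^l$; the case $X=0$ is trivial. Since $\Gamma\ge1$, we have $X\le X^\rho\le D_{\rm ex}\le1$. By (2),
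$$D\le\Gamma(e^X-1)^\rho\le D_{\rm ex}\,\frac{e^X-1}X\le e^{D_{\rm ex}}-1.\tag{11}$$
The factor $1/\ln2$ follows by convexity.

For $D^*$, we first show that $x\le Z$. Put $\alpha_i=p_i^{1/(1+\rho)}$, $m_1=(\alpha_0+\alpha_1)/2$ and $m_2=(\alpha_0^2+\alpha_1^2)/2$. By [1, Eqs. (31), (32)] and the symmetry of the channel,
$$x=\frac{\sum_y\alpha_0\alpha_1m_1^{\rho-1}}{\sum_ym_2m_1^{\rho-1}}.$$
The numerator is at most $Z$, because $m_1\ge\sqrt{\alpha_0\alpha_1}$. The denominator is at least 1, because $m_2m_1^{\rho-1}\ge m_2^{(1+\rho)/2}\ge(p_0+p_1)/2$.

Let $\mathcal U$ attain $D^*_{\rm ex}=D_1+D_2\le1$, where $D_1$ is the union term. Now put $X=\sum_{l\in\mathcal U}M_lx^l$. Assign a codeword to the DS2 term if one of its pieces has weight in $\mathcal U$, and to the union term otherwise. Counting sets of pieces as in (2), and using $x\le Z$ and (11), the resulting expression is at most
$$(e^{D_1}-1)+\Gamma\big[e^{D_1}(e^X-1)\big]^\rho\le(e^{D_1}-1)+e^{D_1}(e^{D_2}-1)=e^{D^*_{\rm ex}}-1 .$$

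This assignment may divide a weight class between the two terms. However, the expression is concave in the fractions of the classes assigned to the DS2 term. Its minimum over $[0,1]^N$ is thus attained at a vertex, and equals $D^*$. $\square$

*Discussion:* The factor $1/\ln2$ holds for every choice of parameters, and hence also after optimizing them. For fixed parameters it cannot be reduced: take $\rho=1$, $\lambda=1/2$ and uncoded transmission with $NZ=\ln2$, and let $N\to\infty$.

The modified Shulman–Feder bound of [1] is never smaller than the simplified DS2 bound. Up to the factor $1/\ln2$, whatever its combination with the union-Bhattacharyya bound gains from expurgation is therefore already achieved by $D^*$.

## 4 Expurgation for the Bit Error Probability

The obstacle noted in [1] is that the decoded word need not be a neighbor, while the number of bit errors depends on that word. It can be removed by adapting Verdú's argument on indecomposable error sequences for intersymbol interference channels [9]. Write $\Lambda(\mathbf c)=p(\mathbf y|\mathbf c)/p(\mathbf y|\mathbf 0)$.

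**Theorem 5 (Expurgated Bounds on the Bit Error Probability).** For any binary linear encoder, any MBIOS channel and ML codeword decoding,
$$P_{\rm b}\le\mathbb E\min\Big\{1,\ \sum_{\mathbf c\in\mathcal N}\frac{w(\mathbf c)}K\,\mathbf 1[\Lambda(\mathbf c)\ge1]\Big\}.\tag{12}$$
In particular, $P_{\rm b}\le T'_{\rm ex}$, and the bounds on $P_{\rm b}$ in [1, Theorems 2–4] remain valid with $M'_l$ in place of $A'_l$.

*Proof.* Let $\hat{\mathbf c}\ne\mathbf0$ be the decision, and let $\mathbf c_j$ be one of its pieces. Disjointness of supports gives $\Lambda(\hat{\mathbf c})=\Lambda(\mathbf c_j)\Lambda(\hat{\mathbf c}+\mathbf c_j)$. Optimality gives $\Lambda(\hat{\mathbf c})\ge\max\{1,\Lambda(\hat{\mathbf c}+\mathbf c_j)\}$. Hence *every* piece has $\Lambda(\mathbf c_j)\ge1$. Since the encoder is linear, $w(\hat{\mathbf c})\le\sum_jw(\mathbf c_j)$, and (12) follows.

Bounding the minimum by 1 outside a cone and by the sum inside it gives $P_{\rm b}\le T'_{\rm ex}$. The inequalities $\min\{1,x\}\le x^\rho$ and $\mathbf 1[\Lambda\ge1]\le\Lambda^\lambda$ give Divsalar's inequality [1, Lemma 1] with the sum restricted to $\mathcal N$. Subadditivity of $\min\{1,x\}$ permits the split by weights. The derivations in [1] then apply unchanged. $\square$

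**Theorem 6 (Largest Gain for the Bit Error TSB).** For every $\varepsilon>0$ there is $N_\varepsilon$ such that
$$T'\le(1+\varepsilon)\,G'_N\,T'_{\rm ex}$$
for every binary linear encoder of length $N\ge N_\varepsilon$ and every $\gamma>0$.

*Proof.* Fix $s>0$. By Lemma 1, $P_{|\mathbf c|}\le P_{|\mathbf c_j|}\prod_{i\ne j}e^{-t_{|\mathbf c_i|}}$ for each piece $\mathbf c_j$. Subadditivity of $w$ and (2) give
$$F_{A'}(s)\le F_{M'}(s)\,e^X,\qquad X=\sum_{\mathbf c\in\mathcal N}e^{-t_{|\mathbf c|}}.$$

The neighbors with $t_{|\mathbf c|}>w(\mathbf c)\ln N$ contribute at most $\sum_{w\ge1}\binom KwN^{-w}<2$ to $X$. By Lemma 1, each other neighbor contributes at most $\nu\sqrt{1+\ln N}\,w(\mathbf c)P_{|\mathbf c|}$. Hence
$$X\le2+\nu N\sqrt{1+\ln N}\,F_{M'}(s).$$

Put $G=(1+\varepsilon)G'_N$. If $F_{M'}(s)\le1/G$, then $X\le(1+o(1))(\ln N)/(1+\varepsilon)\le\ln G$ for large $N$. Conclude as in Theorem 1. $\square$

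## 5 Applications: Codes That Attain the Limits

In this section, $O_P$ and $o_P$ denote orders in probability. The cutoff rate is $R_0=1-\log_2(1+e^{-\gamma})$.

### 5.1 Direct Sums of Random Codes at the Cutoff Rate

Define the *mass* of a set of words as $\sum e^{-\gamma|\mathbf c|}$ over that set.

**Lemma 4.** Fix $\gamma>0$. Let $l_0$ and $X$ depend on $N$, with $N^{1/3}\le l_0=o(N)$ and $e^{-o(l_0)}\le X\le\ln^2N$. For large $N$, there is a code of length $N$ and rate at least $R_0-o(1)$ that is a direct sum of $J=\Theta(N/l_0)$ blocks, with the following properties.

1. Block $j$ contains a set $\mathcal G_j$ of words of weight $(1+o(1))l_0$, uniformly.
2. The masses $x_j$ of these sets satisfy $\sum_jx_j=(1+o(1))X$ and $\max_jx_j=O(X/J)$.
3. The other nonzero words of the individual blocks have total mass at most $X/N$.

*Proof.* Put $Z=e^{-\gamma}$, $k=\lceil l_0(1+Z)/Z\rceil$ and $J=\lfloor N/k\rfloor$. Choose the integer $r$ so that $x=2^{-r}(1+Z)^k$ lies in $[X/J,2X/J)$. Then $r/k\to1-R_0$.

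Take a uniformly random $r\times k$ parity-check matrix. Each nonzero vector is a codeword with probability $2^{-r}$, and these events are pairwise independent. Let $\mathcal G$ consist of the codewords whose weight is within $k^{2/3}$ of $kZ/(1+Z)$.

By Hoeffding's inequality, the mass of $\mathcal G$ has mean $(1-o(1))x$, and the other nonzero codewords have mean mass at most $2xe^{-2k^{1/3}}=o(x/N)$. The variance of the mass of $\mathcal G$ is at most $Z^{(1-o(1))l_0}x=o(x^2)$. By the Chebyshev and Markov inequalities, some code has masses $(1+o(1))x$ and $o(x/N)$ on these two sets.

With $r+1$ checks, we obtain a second code with $x/2$ in place of $x$. Since $Jx/2<X\le Jx$ and $x=o(X)$, a suitable mixture of $J$ copies of the two codes has the required properties. Set the fewer than $k$ remaining coordinates to zero. $\square$

Every neighbor in a direct sum lies in a single block. Taking $s=0$ in the expurgated form of (4), and using $Q(\sqrt{2t})\le e^{-t}\min\{1,1/\sqrt{4\pi t}\}$, these codes satisfy

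$$T_{\rm ex}\le(1+o(1))\frac X{\sqrt{4\pi\gamma l_0}}.\tag{13}$$

**Theorem 7 (Sharpness of Theorems 1 and 2).** Fix $\gamma>0$. In each of the following parts, the codes exist for all large $N$ and have rate at least $R_0-o(1)$.

**(a)** For every $\varepsilon>0$, there are binary linear codes with
$$T\to1,\qquad T_{\rm ex}\le(1+\varepsilon+o(1))\,\frac{(1+1/\gamma)^{1/4}}{G_N}.$$
Consequently, the supremum of $T/T_{\rm ex}$ over all codes of length $N$ and all $\gamma$ is $(1+o(1))G_N$.

**(b)** If $e^{-o(N)}\le\tau_N\le(N\ln N)^{-1/4}$, there are binary linear codes with
$$T_{\rm ex}=\Theta(\tau_N),\qquad T-T_{\rm ex}=\Theta\Big(\tau_N^2\,\big[N\ln(1/\tau_N)\big]^{1/4}\Big).$$
The implied constants depend only on $\gamma$.

*Proof.* (a) Put $h=1+1/\gamma$, $\mu=(\ln N)/20$ and $m=\lceil4\mu\rceil$. Apply Lemma 4 with
$$\gamma l_0=\frac14\sqrt{\frac N{h\mu}},\qquad X=4(1+\varepsilon)\sqrt e\,\mu .$$
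Then (13) is the stated bound on $T_{\rm ex}$.

Consider the sums of $m$ words taken from $m$ distinct sets $\mathcal G_j$. Their total mass is at least
$$\frac{\big(\sum_jx_j-m\max_jx_j\big)^m}{m!}=(1+\varepsilon)^{4\mu}e^{6\mu+o(\mu)}.$$
Their weights $l$ satisfy $\gamma l=(1+o(1))\sqrt{\mu N/h}$. Since $S^2=2\gamma+O_P(N^{-1/2})$, expanding the logarithm gives, uniformly over these weights,
$$t_l(S)=\gamma l+\frac{h(\gamma l)^2}N+O_P\big(\sqrt{\ln N}\big)=\gamma l+\mu+o_P(\mu).$$
Lemma 1 gives $\kappa(t_l)\ge e^{-5\mu-o_P(\mu)}$. Multiplying these estimates,
$$F_A(S)\ge(1+\varepsilon)^{4\mu}e^{-o_P(\mu)},$$
which tends to infinity in probability. By (5), $T\to1$. The statement about the supremum follows from Theorem 1, since $\varepsilon$ and $1/\gamma$ may be arbitrarily small.

(b) Put $H=\ln(1/\tau_N)$, so that $H\to\infty$ and $H=o(N)$. Apply Lemma 4 with $l_0=\delta\sqrt{NH}$ and $X=\tau_N\sqrt{l_0}$, where $\delta\in(0,1]$ is fixed below. The hypotheses hold because $e^{-H}\le X\le1$ and $H=o(l_0)$. By (13) and Theorem 2,
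$$T_{\rm ex}\le T=O(T_{\rm ex})=O(\tau_N).\tag{14}$$

Let $s$ be optimal for $T$. For large $N$,
$$T\ge\Pr(S\le s)\ge\Pr\big(\|\mathbf y_\perp\|\ge\sqrt N\big)\Pr\big(y_0\le s\sqrt N\big)\ge\tfrac13Q\big(a-s\sqrt N\big).$$
Since $T=O(e^{-H})$, it follows that $s\le\sqrt{2\gamma}-\sqrt{H/N}$ for large $N$.

Now condition on $E_\omega$, where $\omega=l/N$ and $l_0/2\le l\le3l_0$. In (6), the laws of $u$ and $\mathbf z$ are unchanged, and $d=O_P(1)$. Thus $y_0=a(1-\omega)+O_P(1)$ and $\|\mathbf y_\perp\|^2=N+O(l)+O_P(\sqrt N)$. Uniformly in $l$,
$$S\ge\sqrt{2\gamma}-C_\gamma l/N-O_P(N^{-1/2}),$$
where $C_\gamma$ depends only on $\gamma$. Choose $\delta\le1/(6C_\gamma)$. Then $\Pr(S>s\mid E_\omega)\to1$, and so $p_s(l/N)=\Theta(e^{-\gamma l}/\sqrt{l_0})$.

The words of the sets $\mathcal G_j$ now give $T=\Omega(X/\sqrt{l_0})=\Omega(\tau_N)$. By (14), $T_{\rm ex}=\Theta(\tau_N)$.

Sums of two words from distinct sets $\mathcal G_j$ are not neighbors, and their total mass is $(1/2+o(1))X^2$. Using the same cone to bound $T_{\rm ex}$ from above, we get
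$$T-T_{\rm ex}\ge\sum_{\mathbf c\notin\mathcal N,\ \mathbf c\ne\mathbf0}p_s(|\mathbf c|/N)=\Omega\big(X^2/\sqrt{l_0}\big)=\Omega\big(\tau_N^2(NH)^{1/4}\big).$$
Theorem 2, with $L=\Theta(H)$, gives the matching upper bound. $\square$

### 5.2 Codes with Uncoded Information Bits

**Theorem 8 (Sharpness of Theorem 6).**

**(a)** The supremum of $T'/T'_{\rm ex}$ over all binary linear encoders of length $N$ and all $\gamma$ is $(1+o(1))G'_N$.

**(b)** For every $\gamma_0>0$, there are encoders of positive limiting rate with $T'_{\rm ex}\to0$ at $\gamma_0$, while $T'\to1$ at every fixed $\gamma>0$.

*Proof.* Suppose that $k$ information bits are sent uncoded, as a direct summand. Let $\gamma\le\ln N$ be bounded away from zero. Then $S^2=2\gamma(1+O_P(N^{-1/2}))$, so $t_l(S)=\gamma l+o_P(1)$ uniformly for $l\le\ln^2N$. By Lemma 1, with probability tending to 1,
$$F_{A'}(S)\ge N^{-1-o(1)}\sum_{1\le l\le\ln^2N}\binom kle^{-\gamma l}.\tag{15}$$

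(a) Take $k=N$, and choose $\gamma$ so that $Ne^{-\gamma}=(1+\varepsilon)\ln N$. The summand with $l=\lceil(1+\varepsilon)\ln N\rceil$ in (15) equals $N^{1+\varepsilon-o(1)}$, so $T'\to1$. The neighbors are the unit vectors, so
$$T'_{\rm ex}\le Q(a)+Q\big(\sqrt{2\gamma}\big)=\frac{1+\varepsilon+o(1)}{G'_N}.$$
Since $\varepsilon>0$ is arbitrary, Theorem 6 completes the proof.

(b) Take codes of a fixed positive rate below the cutoff rate at $\gamma_0$, with union bound tending to zero. Append $k=\lfloor\ln^2N\rfloor$ uncoded bits, where $N$ is the total length. At $\gamma_0$, we have $T'_{\rm ex}\le k/K+o(1)\to0$. At any fixed $\gamma$, the sum in (15) is $(1+e^{-\gamma})^k-1$, which grows faster than any power of $N$. Hence $T'\to1$. $\square$

*Discussion:* In part (a), the true bit error probability is $Q(\sqrt{2\gamma})$, so expurgation turns an asymptotically trivial bound into an asymptotically exact one. Part (b) shows that Corollary 1 has no analogue for the bit error probability.

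## 6 Conclusions

For the block error probability of an individual code, Voronoi expurgation does not improve the exponent of the TSB, of the product-form DS2 bound, or of the best permutation-invariant version of (1). For the TSB, we found the largest gain with its leading constant, and the scale $(N\ln N)^{-1/4}$ below which the gain disappears. For the bit error probability, expurgation is valid and can gain much more. We do not know whether the factor in Theorem 3 is sharp.

These comparisons concern individual codes. Since the bounds are concave in the spectrum, an expurgated bound evaluated at the average spectrum of an ensemble is at least the ensemble average of the unexpurgated bound, divided by the stated factor. We make no claim about the ratio when both bounds are evaluated at average spectra, which rare codes may dominate.
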